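# Short hardness proofs for bilevel mixed 0-1 programs with k-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bilevel program in which a follower with binary variables may return any solution that cannot be improved by changing at most $k$ entries. This program is known to be NP-hard for every $k\ge 1$. We prove this with a reduction that leaves its input unchanged. A second proof, a few lines long, shows that the problem remains hard for zero-sum instances whose single-level relaxation is trivial. We also give a direct proof that the known extended formulation is exact when the left-hand sides of the follower's constraints are integral and bounded below. An example shows that the integrality condition cannot be dropped.

## 1 Introduction

Consider a leader who selects $x$ and a follower who answers with a binary vector $y$:

$$
\begin{aligned}
[\mathrm{BP}]\quad \eta^*=\max_{x\in\mathcal X,\;y}\ &\alpha_1^Tx+\alpha_2^Ty\\
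\text{s.t. }&y\in\arg\max\{\beta^T\hat y:\ \hat y\in\mathcal P(x)\}.
\end{aligned}
$$

Here $\mathcal X$ is the set of mixed-integer points of a rational polyhedron, and $\mathcal P(x)=\{y\in\{0,1\}^n: Ax+By\le d\}$ is described by $m$ rows. All data are rational and listed explicitly. We write $\mathcal P=\{(x,y):x\in\mathcal X,\ y\in\mathcal P(x)\}$.

The manuscript [1] relaxes BP by asking the follower only for local optimality; see also Shi, Prokopyev and Ralphs [8]. A point $y\in\mathcal P(x)$ is *$k$-optimal* if no $\hat y\in\mathcal P(x)$ satisfies both $\|\hat y-y\|_1\le k$ and $\beta^T\hat y>\beta^Ty$. With $\mathcal S_k(x)$ denoting the set of these points, the relaxation is

$$
[\mathrm{BP}_k]\quad \eta_k^*=\max\{\alpha_1^Tx+\alpha_2^Ty:\ x\in\mathcal X,\ y\in\mathcal S_k(x)\}.
$$

The sets $\mathcal S_k(x)$ shrink as $k$ grows, so $\eta_0^*\ge\eta_1^*\ge\dots\ge\eta_n^*=\eta^*$. The problem $\mathrm{BP}_0$ is the single-level relaxation. All instances below satisfy the standing conditions of [1]:

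**Assumption 1.** *$A$, $B$ and $d$ are integral, and $\beta\ge0$.*

Our proofs use only the NP-completeness of the following two problems, due to Karp [6].

- *0-1 feasibility:* given integral $B$ and $d$, does $By\le d$ have a solution $y\in\{0,1\}^n$?
- *Vertex cover:* given a graph $G=(V,E)$ and an integer $0\le K\le|V|$, is there a set of at most $K$ vertices that meets every edge?

The main theorem is stated in [1] as Theorem 1 for $k\ge2$ and as Theorem 2 for $k=1$.

**Theorem 1.** *For every $k\ge1$, the problem $\mathrm{BP}_k$ is NP-hard.*

*Proof.* Given a system $By\le d$, take $\mathcal X=\{0\}$, a zero objective for the leader, and any $\beta\ge0$. A 0-1 solution that maximizes $\beta^Ty$ is $k$-optimal, so $\eta_k^*=0$ if the system has a 0-1 solution, and $\mathrm{BP}_k$ is infeasible otherwise. ■

On these instances $\mathrm{BP}_0$ is already hard. The argument in [1] for $k\ge2$ aims at more, since it uses a zero-sum game with a cardinality budget and an easy single-level relaxation. The next result keeps these features and gives a second, independent proof of Theorem 1.

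**Theorem 2.** *For every $k\ge1$, it is NP-hard to decide whether $\eta_k^*=0$ for instances of the form*

$$
\begin{aligned}
[\mathrm{VC}]\quad\max_{x,y}\ &-\sum_{e\in E}y_e\\
\text{s.t. }&\sum_{u\in V}x_u\le K,\quad x\in\{0,1\}^V,\\
&y\in\arg\max_{\hat y\in\{0,1\}^E}\Big\{\sum_{e\in E}\hat y_e:\ x_u+\hat y_e\le1\ \ \forall e\in E,\ u\in e\Big\},
\end{aligned}
$$

*where $G=(V,E)$ is a graph and $0\le K\le|V|$ is an integer.*

*Proof.* Let $U(x)$ be the set of edges not covered by the vertices in $x$. The follower's feasible solutions are the subsets of $U(x)$. A proper subset is improved by adding one edge, so $U(x)$ is the only $k$-optimal solution. Hence $\eta_k^*=-\min_{x\in\mathcal X}|U(x)|$, which is zero exactly when $G$ has a vertex cover of size at most $K$. ■

In VC, the point $(x,y)=(0,0)$ solves the single-level relaxation, and all data other than $K$ lie in $\{-1,0,1\}$. Thus $\mathrm{BP}_k$ is strongly NP-hard. The instance does not depend on $k$. The follower's answer is unique, so the rule for breaking ties plays no role.

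We now compare with earlier proofs. For $k\ge2$, [1] combines the NP-hardness of minimum spanning tree interdiction [3] with the exchange property of matroids. That route also needs a way to write the spanning tree condition as explicit rows. In the edge variables of a complete graph this takes exponentially many inequalities [5], while auxiliary variables change the neighborhoods. For $k=1$, [1] uses a separate argument, which gives a condition for $\eta_1^*=\eta_0^*$ and applies it to a bilevel knapsack problem.

The simplest earlier proof that we know is due to Battista and Ralphs [2, Theorem 2], who also treat membership in NP for fixed $k$. They place a mixed-integer feasibility problem in the leader's constraints and add an auxiliary follower whose only reaction is zero. Our proof of Theorem 1 shares their idea of reducing from feasibility. Reductions from vertex cover are also standard in bilevel optimization; see, for example, [4]. This note contributes the following:

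- The proof of Theorem 1 needs no auxiliary follower and no computation of a reaction set. The saving over [2] is modest, because that proof is already short.
- The proof of Theorem 2 replaces both arguments of [1], without spanning trees, matroids or any known hardness result for bilevel problems. In contrast to [2], the hardness comes from the $k$-optimality condition itself.
- The same argument shows that each step of the hierarchy is hard (Section 2). It also applies to interdiction constraints $y\le\mathbf 1-x$ (Section 4).
- The remaining theorem of [1], on an extended formulation, is stated there without proof. We prove it from the definitions in Section 3, under an integrality condition without which it is false.

**Notation.** We write $[n]$ for $\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector, and we identify binary vectors with their supports. A maximum that is not attained is read as a supremum, which is $-\infty$ for an infeasible problem.

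## 2 The step from $k-1$ to $k$

In VC the difficulty appears at level one. Copying the follower's variables moves it to any prescribed level.

**Proposition 1.** *For every fixed $k\ge1$, it is NP-hard to decide whether $\eta_k^*=\eta_{k-1}^*$, even for zero-sum instances with $\eta_0^*=\dots=\eta_{k-1}^*=0$.*

*Proof.* In VC, replace each $y_e$ by $k$ copies, each with the same constraints and objective coefficients as $y_e$. Add the follower's constraints $y_{e,1}=\dots=y_{e,k}$. The points of $\mathcal P(x)$ still correspond to the subsets of $U(x)$, but adding or removing an edge now changes exactly $k$ entries.

For $j<k$, no two points of $\mathcal P(x)$ are within distance $j$. Hence $\mathcal S_j(x)=\mathcal P(x)$, and $\eta_j^*=0$ is attained at $y=0$. At level $k$ an edge can be added, so $U(x)$ is again the only reaction and $\eta_k^*=-k\min_{x\in\mathcal X}|U(x)|$. This is zero exactly when $G$ has a vertex cover of size at most $K$. ■

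## 3 Extended formulation

In this section only, we also need the following condition.

**Assumption 2.** *For all $(x,y)\in\mathcal P$, the vector $Ax+By$ is integral and is at least a given vector $\mu\in\mathbb R^m$.*

The bound $\mu$ is already part of the formulation in [1]. Integrality holds whenever $A$ involves only the leader's integer variables, and a condition of this kind is imposed in [2, Assumption 3].

Consider the set of improving moves

$$\mathcal W=\{w\in\{-1,0,1\}^n:\ \|w\|_1\le k,\ \beta^Tw>0\},\qquad \ell=|\mathcal W|.$$

The pairs $(T_1,T_2)$ of [1] are the positive and negative supports of these vectors. For $w\in\mathcal W$ and $i\in[m]$, put

$$\delta_w(y)=\sum_{j:\,w_j=1}y_j+\sum_{j:\,w_j=-1}(1-y_j),\qquad h_{i,w}=d_i+1-(Bw)_i.$$

For each row $i$, order $\mathcal W$ so that $h_{i,(1)}\ge\dots\ge h_{i,(\ell)}$, where $(t)$ stands for the $t$-th move in the order of that row. Set $h_{i,(\ell+1)}=\mu_i$. In this notation, the formulation of [1] is

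$$
\begin{aligned}
[\mathrm{EBP}_k]\quad\tilde\eta_k^*=\max\ &\alpha_1^Tx+\alpha_2^Ty\\
\text{s.t. }&(x,y)\in\mathcal P,\quad\pi=Ax+By,\\
&m-1\le\sum_{i=1}^m z_{i,w}\le m-1+\delta_w(y)&&\forall w\in\mathcal W,&&(1)\\
&\pi_i+\sum_{t=1}^{\ell}\big(h_{i,(t)}-h_{i,(t+1)}\big)v_{i,(t)}\ge h_{i,(1)}&&\forall i\in[m],&&(2)\\
&v_{i,(1)}\ge\dots\ge v_{i,(\ell)}&&\forall i\in[m],&&(3)\\
&v\le z,\quad v,z\in\{0,1\}^{[m]\times\mathcal W}.&&&&(4)
\end{aligned}
$$

Ordered variables of this type were used for mixing sets by Luedtke, Ahmed and Nemhauser [7]. The description of $k$-optimality by improving moves appears in [1, 2], and we derive it again in the proof.

**Theorem 3.** *Under Assumptions 1 and 2, a pair $(x,y)$ is feasible for $\mathrm{BP}_k$ if and only if it extends to a feasible solution of $\mathrm{EBP}_k$. In particular, $\eta_k^*=\tilde\eta_k^*$.*

*Proof.* Fix $(x,y)\in\mathcal P$ and let $\pi=Ax+By$. By definition, $y$ is $k$-optimal exactly when $y+w\notin\mathcal P(x)$ for all $w\in\mathcal W$. The number $\delta_w(y)$ counts the entries of $y+w$ outside $\{0,1\}$. By integrality, $y+w$ violates row $i$ exactly when $\pi_i\ge h_{i,w}$. So $y\in\mathcal S_k(x)$ if and only if

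$$\text{each } w\in\mathcal W\text{ with }\delta_w(y)=0\text{ has a row } i \text{ with }\pi_i\ge h_{i,w}.\tag{5}$$

For binary $v$, constraint (3) says that row $i$ of $v$ consists of some number $r_i$ of ones followed by zeros. Constraint (2) then telescopes to

$$\pi_i\ge h_{i,(r_i+1)}.\tag{6}$$

Suppose that (1)–(4) hold and $\delta_w(y)=0$. By (1) and (4), some row $i$ has $v_{i,w}=z_{i,w}=0$. Then $w$ comes after position $r_i$ in that row, and (6) gives $\pi_i\ge h_{i,(r_i+1)}\ge h_{i,w}$. This proves (5).

Conversely, suppose that (5) holds. Set $v_{i,w}=1$ exactly when $\pi_i<h_{i,w}$, which gives (3). Inequality (6), and hence (2), holds by this choice if $r_i<\ell$, and by $\pi_i\ge\mu_i$ if $r_i=\ell$. For each $w$ with $\delta_w(y)=0$, set $z_{i,w}=0$ in one row $i$ given by (5); in that row $v_{i,w}=0$. Set all other entries of $z$ to one. Then (1) and (4) hold as well. ■

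**Remark.** Integral data alone do not suffice when the leader has continuous variables. Let $\mathcal X=[0,\tfrac12]$, let the leader maximize $x$, and let the follower maximize a single binary variable $y$ subject to $-x+y\le0$. Take $\mu=-1$. Then $\mathcal P(x)=\{0\}$, so $\eta_k^*=\tfrac12$ for all $k\ge1$. The only move is $w=1$, with $h_{1,w}=0$ and $\delta_w(0)=0$. Constraints (1) and (4) force $z=v=0$, and (2) becomes $-x\ge0$. Thus $\tilde\eta_k^*=0\ne\eta_k^*$.

## 4 Case study: interdiction with precedence constraints

In the spanning tree problem used in [1], each variable of the leader blocks exactly one variable of the follower. The proof of Theorem 2 adapts to this form.

Given $G=(V,E)$ and an integer $0\le K\le|V|$, let the set of items be $J=V\cup E$. The follower may take an edge only together with both of its ends:

$$
\begin{aligned}
[\mathrm{IPC}]\quad\max_{x,y}\ &-\mathbf 1^Ty\\
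\text{s.t. }&\mathbf 1^Tx\le K,\quad x\in\{0,1\}^J,\\
&y\in\arg\max_{\hat y\in\{0,1\}^J}\big\{\mathbf 1^T\hat y:\ \hat y\le\mathbf 1-x,\ \ \hat y_e\le\hat y_u\ \ \forall e\in E,\ u\in e\big\}.
\end{aligned}
$$

**Proposition 2.** *For every $k\ge1$, the problem $\mathrm{BP}_k$ is NP-hard on instances of the form IPC.*

*Proof.* Fix $x$. Let $C$ be the set of blocked vertices, and let $R$ be the set of unblocked edges with no end in $C$. The set $M=(V\setminus C)\cup R$ is feasible for the follower and contains every feasible set. Any other feasible set is improved by adding a missing vertex of $M$ or, if no such vertex is missing, a missing edge of $M$. So $M$ is the only $k$-optimal solution.

We have $|M|=|V|-|C|+|R|\ge|V|-K$, with equality exactly when $|C|=K$ and $R=\emptyset$. If $|C|=K$, then no edge is blocked, and $R=\emptyset$ means that $C$ is a vertex cover. Any smaller cover can be enlarged to $K$ vertices. Hence $\eta_k^*=K-|V|$ if and only if $G$ has a vertex cover of size at most $K$. ■

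## References

[1] A hierarchy bounds of bilevel mixed 0-1 programs. Manuscript, October 17, 2019.

[2] Federico Battista and Ted K. Ralphs. Improving directions in mixed integer bilevel linear optimization. arXiv:2511.03566, version dated January 1, 2026.

[3] Greg N. Frederickson and Roberto Solis-Oba. Increasing the weight of minimum spanning trees. *Journal of Algorithms*, 33(2):244–266, 1999.

[4] Dorothee Henke. The robust bilevel selection problem. arXiv:2401.03951, 2024.

[5] Volker Kaibel and Stefan Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015. See Theorem 4 of arXiv:1311.3255.

[6] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[7] James Luedtke, Shabbir Ahmed, and George L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 122(2):247–272, 2010.

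[8] Xueyu Shi, Oleg A. Prokopyev, and Ted K. Ralphs. Mixed integer bilevel optimization with a k-optimal follower: a hierarchy of bounds. *Mathematical Programming Computation*, 15(1):1–51, 2023.
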